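# Root Cause Analysis from Partial Causal Structures with an Optimal Number of Invariance Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The root cause of a failure can be located by testing which conditional distributions the failure has changed. For a single root cause in a known single-sink DAG with $n$ nodes and in-degree $d$, Ikram et al. [2025] showed that the worst-case number of marginal tests is $\Theta(\log n+d\log_{1+d}n)$. When only the CPDAG is known, they use a linear number of conditional tests. We show that the CPDAG already allows a single root cause to be found with at most $\log_2 n+9\omega+2c$ tests. Here $\omega$ is the size of the largest undirected clique and $c$ is the number of connected components. This bound is optimal up to a constant factor on *every* CPDAG, even for randomized algorithms. For $k\ge2$ root causes in connected CPDAGs with degree at most $\Delta$ and bounded $\omega$, the worst-case number of tests is $\Theta(k\log(2n/k)+\min\{n,k\Delta\})$. For a known connected DAG and one root cause, the optimum is exactly $\lceil\log_2n\rceil$. We also give a tight trade-off between the number of tests and the size of their conditioning sets, whose endpoint is the earlier marginal bound.

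## 1 INTRODUCTION

In a system of interacting services, one faulty component can disturb the metrics of many others. Root cause analysis (RCA) separates the components whose behavior changed from those that only pass the disturbance on. The causal structure can be studied while the system is healthy, but tests on failure data must be run during the outage. It is therefore natural to ask how few such tests suffice.

Ikram et al. [2025] give two answers. Their Theorem 4.4 concerns one root cause in a known DAG with a single sink. By a reduction to interactive graph search [Tao et al., 2019, Lu et al., 2023], it shows that $\Theta(\log n+d\log_{1+d}n)$ marginal tests are necessary and sufficient in the worst case. Their Theorem 5.1 concerns the algorithm RCG, which takes a CPDAG and uses a linear number of tests, conditioning on possible parents. Later CPDAG-based methods address identifiability and statistical consistency [Lee et al., 2026, Guo et al., 2026]. We know of no earlier sublinear bound on the number of tests from a CPDAG.

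**Our contribution.** The marginal bound is tight, so any gain must come from conditioning. We use the same kind of test as RCG, namely invariance of one variable given a set of others. We choose the conditioning set so that one test examines a large part of the graph.

1. **One root cause and a CPDAG (Theorem 5.3, the main result).** At most $\log_2n+9\omega+2c$ tests suffice, and every CPDAG requires $\Omega(\log n+\omega+c)$. On the single-sink graphs of Ikram et al., $c=1$ and $\omega\le d+1$. The bound is then at most $\log_2n+9d+11$, although the DAG is no longer known.
2. **Several root causes and a CPDAG (Theorem 5.4).** We recover all $k$ root causes with $O(c+k\log(2n/k)+\omega2^\omega\min\{n,k\Delta\})$ tests. This is worst-case optimal for connected graphs with bounded $\omega$.
3. **One root cause and a known DAG (Theorems 4.2 and 4.3).** Every connected DAG needs exactly $\lceil\log_2n\rceil$ tests. Allowing $q$ conditioning variables replaces $d$ by $\lceil d/(q+1)\rceil$ in the marginal bound, and this is tight when $n\ge(q+1)^2$.

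Appendix A discusses related work, and Appendix B contains the proofs.

## 2 BACKGROUND

**Causal Graphs.** Let $D$ be a DAG on a set $V$ of $n\ge2$ nodes. We write $Pa(x)$ for the parents of $x$ and $Fa(x)=\{x\}\cup Pa(x)$ for its *family*. The set $An(S)$ of ancestors of $S$ includes $S$. Connectivity ignores edge directions, and $D[W]$ is the subgraph induced by $W$.

The *moral graph* $\mathcal M(D)$ joins two nodes whenever some family contains both. A node of an undirected graph is *simplicial* if its neighbors are pairwise adjacent. An interior node of a shortest path is never simplicial. Hence deleting any set of simplicial nodes from a connected graph leaves it connected or empty.

**Partial Structures.** Let $G$ have directed and undirected edges. Its *blocks* are the connected components of its undirected part. We call $G$ a *partial structure* if:

- (C1) directed edges join distinct blocks, and contracting the blocks gives a DAG;
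- (C2) $x\to y-z$ implies $x\to z$;
- (C3) every block is chordal.

A DAG is *compatible* with $G$ if it is obtained by orienting each block acyclically, so that the parents of any node within its block are pairwise adjacent. A CPDAG is a partial structure, and its compatible DAGs form its Markov equivalence class [Andersson et al., 1997]. A fully known DAG is also a partial structure. Both definitions are inherited by induced subgraphs.

Let $\omega$ be the size of the largest undirected clique of $G$, counting single nodes as cliques. Let $c$ be the number of connected components of $G$. Write $Pa_G(x)$ for the *directed parents* of $x$ in $G$. By (C2), they are the same throughout a block. In a compatible DAG,
$$Fa(x)=Q_x\cup Pa_G(x),$$
where $Q_x$, the part of the family inside the block of $x$, is an undirected clique. In particular, $M_W=\mathcal M(D[W])$ can be computed from $G[W]$.

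**Chordal Graphs.** For any clique $K$ of a chordal graph, the nodes can be ordered, starting with $K$, so that the earlier neighbors of each node form a clique [Tarjan and Yannakakis, 1984]. If $x$ has $e(x)$ earlier neighbors, the graph has $\sum_x2^{e(x)}$ nonempty cliques. With $s$ nodes and clique size at most $\omega$, it therefore has at most $s2^{\omega-1}$ nonempty cliques and fewer than $s\omega$ edges.

## 3 PROBLEM FORMULATION

**Failures and Tests.** We use the model of Ikram et al. [2022, 2025]. A failure changes the mechanisms of an unknown nonempty set $R\subseteq V$. A binary variable $F$ indicates whether a sample was taken after the failure. The graph $D_{aug}$ is $D$ with the edges $F\to r$, $r\in R$, added. There are no latent confounders, and the joint distribution is Markov and faithful to $D_{aug}$.

For $x\notin S$, the *invariance test* $\langle x\mid S\rangle$ is *positive* if $F$ and $x$ are dependent given $S$. Its *order* is $|S|$, and tests of order zero are *marginal*. An algorithm receives a graph, chooses tests adaptively, sees their exact outcomes, and must output $R$. Every DAG admits faithful distributions [Meek, 1995], so all instances in our lower bounds are realizable.

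We use two standard tools. The first describes a test by its requisite nodes, in the sense of Shachter [1998].

**Lemma 3.1.** *Let $A=An(\{x\}\cup S)$, let $C$ be the component of $x$ in $\mathcal M(D[A])-S$, and put*
$$Req_D(x\mid S)=\{v\in A: Fa(v)\cap C\ne\emptyset\}.$$
*The test $\langle x\mid S\rangle$ is positive if and only if this set meets $R$. The set contains $x$ and is connected in $D$.*

The second is the alphabetic code of Gilbert and Moore [1959].

**Lemma 3.2 (weighted search).** *Let $h$ be an unknown element of a finite set $\mathcal H$, and let $f:\mathcal H\to\{1,\dots,m\}$ be a known labeling. Suppose that, for each $i$, one test decides whether $f(h)\le i$. Then the class $\mathcal H'=f^{-1}(f(h))$ can be found with at most $\log_2(|\mathcal H|/|\mathcal H'|)+2$ tests.*

## 4 RCA WITH A KNOWN GRAPH

In this section $D$ is known and $R=\{r\}$. Suppose that $D$ consists of a sink $s$ with parents $x_1,\dots,x_{n-1}$. Marginal tests must examine the parents one at a time. However, $\langle s\mid x_{i+1},\dots,x_{n-1}\rangle$ is positive exactly when $r\in\{s,x_1,\dots,x_i\}$, so conditioning permits binary search.

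The same is possible in every connected DAG. Call $W$ *convex* if no directed path between two nodes of $W$ leaves $W$. Part (b) below is due to Balister et al. [2007].

**Lemma 4.1.** *(a) Let $W$ be connected and convex, and let $x$ be a sink of $D[W]$. Let $S$ consist of the other sinks of $D[W]$ and the parents of $W$ outside $W$. Then $Req_D(x\mid S)=W$.*

*(b) The nodes of a connected DAG can be ordered so that every prefix is connected and convex.*

**Theorem 4.2.** *On every connected DAG, the optimal deterministic worst-case number of tests for one root cause is $\lceil\log_2n\rceil$.*

Large conditioning sets are statistically expensive, so we next bound the order. Parents whose ancestor sets overlap can be examined together by conditioning on all but one of them. Parents that share no ancestors with the remaining parents can be examined together through their common child. Combining the two cases gives the following result.

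**Theorem 4.3.** *Let $n>d\ge1$, $q\ge0$, and $\delta=\lceil d/(q+1)\rceil$. On every single-sink DAG with $n$ nodes and in-degree at most $d$, one root cause can be found with $O(\delta\log_{1+\delta}n)$ tests of order at most $q$. If $n\ge(q+1)^2$, there is such a DAG on which every deterministic algorithm needs $\Omega(\delta\log_{1+\delta}n)$ tests of order at most $q$.*

Since $d\log_{1+d}n\ge\log_2n$, the case $q=0$ is Theorem 4.4 of Ikram et al. [2025].

## 5 RCA WITH A PARTIAL GRAPH

Now the algorithm receives only a partial structure $G$ with which $D$ is compatible. Lemma 4.1 cannot be used directly, because the sinks and parents of a set are unknown.

**Motivating Example.** Let $G$ be an undirected star with center $v$, and let $S$ be a set of leaves. If the root cause $r$ is a child of $v$, then $\langle v\mid S\rangle$ is positive exactly when $r\in S$. If $r$ is the parent of $v$, it is positive exactly when $r\notin S$. The meaning of the answer depends on an unknown orientation.

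We avoid this by searching for a member of $Fa(r)$, using tests whose meaning is the same in all compatible DAGs. Once a parent $v$ of $r$ is known, $\langle v\mid S\rangle$ decides whether $r\in An(S)$ for any $S$.

**Windows.** A path is *semi-directed* if each edge is undirected or points forward. A set $W$ is *convex in $G$* if, whenever $w\in W$, $w\to y$ in $G$, and a semi-directed path leads from $y$ to $W$, we have $y\in W$. For a DAG, this agrees with Section 4.

A *window* is a convex set $W$ that contains every $r\in R$ for which $Q_r$ meets $W$. Its *root families* are the sets $Fa(r)\cap W$ for $r\in R\cap W$. Let $\partial W$ be the set of nodes outside $W$ that are directed parents or undirected neighbors of nodes in $W$. For $x\in W$ and $S\subseteq W\setminus\{x\}$, write
$$\langle x\mid S\rangle_W=\langle x\mid S\cup\partial W\rangle .$$

**Lemma 5.1.** *Let $W$ be a window.*

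*(i) If $Req_{D[W]}(x\mid S)$ meets $R$, then $\langle x\mid S\rangle_W$ is positive.*

*(ii) If $\langle x\mid S\rangle_W$ is positive, then the component of $x$ in $M_W-S$ meets a root family.*

For a connected window $W$, we define the following sets within $G[W]$.

- $L$ is the set of nodes that have no directed child and whose undirected neighbors are pairwise adjacent.
- $U=W\setminus L$.
- $T_1,\dots,T_m$ are the components of the subgraph induced by the nodes of $L$ that have no directed parent.

**Lemma 5.2.** *Let $W$ be a connected window.*

*(a) Each $T_j$ is an undirected clique. If $U=\emptyset$, then $W=T_1$. Otherwise $M_W[U]$ is connected.*

*(b) Let $x\in C$, where $C$ is either a single node of $W$ or a subset of $U$ that is connected in $M_W$. Then $\langle x\mid W\setminus C\rangle_W$ is positive if and only if $C$ meets a root family.*

*(c) Suppose that $U$ meets no root family. Then each root family lies inside some $T_j$. If $x\in U$ and $T$ is a union of sets $T_j$, then $\langle x\mid L\setminus T\rangle_W$ is positive if and only if $T$ meets a root family.*

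*(d) Two tests decide whether $W$ contains a root cause.*

**A Single Root Cause.** Algorithm 1 finds parents of $r$ one at a time. A separate binary search for each parent could cost about $\omega\log n$ tests. We instead let all searches share one set $\mathcal H$ of hypotheses for the clique $Q_r$, so that their costs telescope.

Each search below is a weighted search on $\mathcal H$. A clique $Q$ is labeled with the answer that the search would return if $Q=Q_r$, and afterwards $\mathcal H$ is replaced by the class found. The proof gives the labels explicitly.

> **Algorithm 1: one root cause**
>
> **Start.** By Lemma 5.2(d), find the component $W$ of $G$ containing $r$. Let $\mathcal H$ be the set of its nonempty undirected cliques, and set $K=\emptyset$.
>
> 1. Compute $U,L,T_j$ for $W$. If $U=\emptyset$, set $T=W$ and go to 4. Otherwise test whether $U$ meets the root family. If it does not, search by Lemma 5.2(c) for the set $T=T_j$ containing the root family, and go to 4.
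> 2. Order $U$ so that its prefixes are connected in $M_W$. Search by Lemma 5.2(b) for its first node $v$ in $Fa(r)$. If $\langle v\mid\emptyset\rangle$ is positive, return $v$.
> 3. Add $v$ to $K$. List the blocks $\tau_1,\tau_2,\dots$ of $G[W\setminus\{v\}]$ in topological order. Search with the tests $\langle v\mid\tau_1\cup\dots\cup\tau_i\rangle$ for the block containing $r$. Replace $W$ by that block and go to 1.
> 4. Return the node $x\in T$ for which both $\langle x\mid\emptyset\rangle$ and $\langle x\mid W\setminus\{x\}\rangle_W$ are positive.

**Theorem 5.3.** *Let $G$ be any CPDAG, or more generally any partial structure, and suppose that there is one root cause.*

*(a) Algorithm 1 finds it in polynomial time with at most $\log_2n+9\omega+2c$ tests.*

*(b) Suppose that a randomized algorithm uses at most $t$ tests and succeeds with probability at least $p>0$ for every compatible DAG and every root cause. Then*
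$$t\ge\max\left\{\log_2(pn),\ \frac{p\omega-1}{4},\ pc-1\right\}.$$

*Hence the optimal number of tests on every $G$ is $\Theta(\log n+\omega+c)$, both for deterministic algorithms and for success probability $2/3$.*

**Several Root Causes.** Conditioning on all possible parents does not recognize several root causes. Take $X\to Y\to Z$ with $R=\{X,Z\}$. All marginal tests are positive, so they orient no edge of the CPDAG $X-Y-Z$. The test $\langle Y\mid X,Z\rangle$ is positive through $F\to Z\leftarrow Y$, although $Y\notin R$. Thus the criterion in Lemma C.4 of Ikram et al. [2025], on which their Theorem 5.1 rests, fails for two root causes. Algorithm 2 does not use it.

Let $B=\bigcup_{r\in R}Q_r$. The algorithm finds a connected piece of $B$, decides which of its nodes are root causes, and splits the remainder into a small number of windows.

> **Algorithm 2: any number of root causes**
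>
> Put the components of $G$ in a queue. While it is nonempty, remove a set $W$ and apply Lemma 5.2(d). If $W$ contains a root cause, do the following.
>
> 1. Order the blocks of $G[W]$ by applying Lemma 4.1(b) to the contracted DAG. Using Lemma 5.2(d) on prefixes, search for the first block $\tau$ containing a root cause.
> 2. Work in the window $\tau$. If $U$ meets $B$, search for a node of $B$ by Lemma 5.2(b). Otherwise search for a set $T_j$ meeting $B$ by Lemma 5.2(c), taking $T_j=\tau$ if $U=\emptyset$. Then test its nodes singly by Lemma 5.2(b) to find a node of $B$.
> 3. By testing neighbors singly, grow this node into its component $K$ in $G[B\cap\tau]$.
> 4. Output each $x\in K$ such that $\langle x\mid Pa_G(x)\cup N\rangle$ is positive for every clique $N$ of undirected neighbors of $x$ in $G$, including $N=\emptyset$.
> 5. Let $E$ be the set reachable from $\tau$ by semi-directed paths in $G[W]$, including $\tau$. Let $P$ be the union of the components of $G[W\setminus E]$ that contain a directed parent of $\tau$. Let $P'=W\setminus(P\cup K)$. Queue the components of $G[P]$ and of $G[P']$.

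The searches in steps 1 and 2 use doubling, as described in the proof.

**Theorem 5.4.** *(a) Let $G$ be a partial structure in which every node has at most $\Delta$ neighbors, $\Delta\ge1$. Without knowing $k=|R|$, Algorithm 2 outputs $R$ using*
$$O\big(c+k\log(2n/k)+\omega2^\omega\min\{n,k\Delta\}\big)$$
*tests.*

*(b) Let $2\le k\le n$. A deterministic algorithm that is correct whenever $|R|\le k$ needs $\Omega(k\log(2n/k))$ tests on every graph. For each $\Delta\ge3$, there is a connected CPDAG with $n$ nodes, degree at most $\Delta$ and $\omega=2$ on which it also needs $\Omega(\min\{n,k\Delta\})$ tests. Both bounds hold even if the DAG is revealed.*

In particular, on every connected CPDAG of bounded degree, the optimal number of tests is $\Theta(k\log(2n/k))$.

## 6 CONCLUSION

For one root cause in a connected graph, knowing only the CPDAG costs $O(\omega)$ more tests than knowing the DAG, whatever the degrees. With two or more root causes, the worst-case cost depends on the degree even when the DAG is known.

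These results count exact tests and do not bound the number of samples. The tests in Section 5 may have high order, and in general this is unavoidable. A sink is requisite only for tests that mention it, so an outward-directed star needs at least $(n-2)/(q+1)$ tests of order $q$. We do not claim that the dependence on $\omega$ in Theorem 5.4 is optimal. We also do not treat latent confounding or the coarser structures learned from low-order independences.

## A RELATED WORK

**RCA with Partial Structures.** The closest work is Ikram et al. [2025], from which we take the model and the question. Lee et al. [2026] perform Bayesian inference from a CPDAG and prove identifiability and posterior bounds. Guo et al. [2026] identify several mean-shift root causes by scoring every node against its locally valid parent sets. That enumeration goes back to Maathuis et al. [2009]. Step 4 of Algorithm 2 uses the same idea, but on at most $k\omega$ nodes.

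**Searching in DAGs.** Marginal tests are reachability queries, which are studied by Tao et al. [2019], Lu et al. [2023], and Courtiel et al. [2023]. The heaviest-first rule and the complete-tree adversary in the proof of Theorem 4.3 come from this literature. What we add is the grouping of parents and a graph on which bounded conditioning reduces to subtree queries.

**Group Testing.** The rate $k\log(n/k)$ is classical when any set may be tested [Hwang, 1972]. Cheraghchi et al. [2010] restrict the tested sets by a known graph, and Gonen et al. [2022] restrict the defective set to a known family. In our problem, the set that a test examines also depends on unknown orientations. Doubling search is due to Bentley and Yao [1976].

**Independence Queries.** Undirected cliques also govern the number of tests needed to verify or learn an equivalence class [Zhang et al., 2024, Franquesa Monés et al., 2026]. The dependence there is exponential, whereas in Theorem 5.3 it is linear. Placing a clique first in its block, as our lower bound does, is a standard device in that area. Our set $L$ is given by the sink criterion of Dor and Tarsi [1992].

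## B THEOREMS AND PROOFS

### B.1 PROOFS FOR SECTION 3

*Proof of Lemma 3.1.* Two nodes are d-separated by $S$ exactly when $S$ separates them in the moral graph of the ancestors of the two nodes and $S$ [Lauritzen et al., 1990]. For $F$ and $x$, this graph is $\mathcal M(D[A])$ together with edges from $F$ to all nodes of $Fa(r)$, for each $r\in R\cap A$. This gives the criterion.

The requisite set contains $C$, and each of its nodes is in $C$ or adjacent to $C$ in $D$. Every moral edge inside $C$ lies in the family of a requisite node. Hence the set is connected. □

*Proof of Lemma 3.2.* Divide $[0,1)$ into consecutive intervals, one for each nonempty class in label order, with lengths proportional to the class sizes. Let the true class have length $p$ and midpoint $z$. For any threshold $\theta$, the question whether $z<\theta$ is trivial or has the form $f(h)\le i$. Bisect $[0,1)$ with these questions until only one midpoint remains. All other midpoints are more than $p/2$ from $z$, so $\lceil\log_2(2/p)\rceil$ questions suffice. □

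### B.2 PROOFS OF LEMMA 4.1 AND THEOREM 4.2

*Proof of Lemma 4.1.* (a) In Lemma 3.1 we have $A=An(W)$. By convexity, no node of $A\setminus W$ has a parent in $W$. So a family of $D[A]$ that meets $W$ belongs to a node of $W$ and lies in $W\cup S$. Hence $C\subseteq W$ and $Req_D(x\mid S)\subseteq W$.

Sinks of $D[W]$ are simplicial in the connected graph $M_W$, so $C=W\setminus S$. Each node of $W\cap S$ has a parent in $W$. That parent is not a sink, so it lies in $C$. Thus all of $W$ is requisite.

(b) Start with any node, and let $W\ne V$ be connected and convex. If $W$ has descendants outside $W$, let $y$ be the first of them in a topological order. Then $y$ has a parent in $W$. Every directed path from $W$ to $y$ has its interior in $W$, and by convexity no directed path leads from $y$ to $W$. So $W\cup\{y\}$ is connected and convex. Otherwise $W$ has an ancestor outside $W$, and the same argument applies with all edges reversed. □

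*Proof of Theorem 4.2.* By Lemma 4.1, one test decides whether $r$ lies in any given prefix of the order, so binary search applies. Conversely, a binary decision tree with $n$ possible outputs has depth at least $\lceil\log_2n\rceil$. □

### B.3 PROOF OF THEOREM 4.3

Put $b=q+1$.

**Testing groups of parents.** Suppose that $r\in An(x)$ is known. Let $H$ be the graph on $Pa(x)$ that joins two parents when their ancestor sets intersect. In each of the following cases, one test decides whether $r\in An(P)$.

*Case 1: $P$ is connected in $H$ and $|P|\le b$.* The set $An(P)$ is connected and convex, has no outside parents, and has all its sinks in $P$. Lemma 4.1(a) gives a test of order at most $q$.

*Case 2: $P$ is a union of components of $H$ and $|P|\le q$.* We claim that $Req_D(x\mid P)=An(x)\setminus An(P)$. A node of the latter set has a directed path to $x$ avoiding $P$, so it is requisite. A node of $An(P)\setminus P$ is not an ancestor of any node of $Pa(x)\setminus P$. Hence all its children in $An(x)$, and all its neighbors in $\mathcal M(D[An(x)])$, lie in $An(P)$. The component $C$ of Lemma 3.1 therefore misses $An(P)$, which proves the claim.

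We can cover $Pa(x)$ by at most $5\delta$ such groups. For a component of $H$ of size $s\ge b/2$, walk around a spanning tree and cut the $2s-1$ visits into segments of at most $b$ visits. This gives at most $2s/b+1\le4s/b$ groups of the first kind. Merge the smaller components greedily, closing a group once its size reaches $b/2$. These groups have size less than $b$, and all but one have size at least $b/2$. The total number of groups is at most $4d/b+1\le5\delta$.

**Upper bound.** Maintain a candidate set $Y\ni r$, initially $V$, and delete the candidates that tests rule out. A round begins with $m=|Y|>1$. Choose $x$ with $|An(x)\cap Y|>m/2$ such that no parent of $x$ has this property. Such a node exists because the sink has the property.

Test $x$ marginally. If the test is negative, the round ends with fewer than $m/2$ candidates. Otherwise test the groups of parents, always choosing an untested group $P$ with the most remaining candidates in $An(P)$. If no group has $r\in An(P)$, then $r=x$ and we stop.

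Suppose that the $j$th group $P$ is the first with $r\in An(P)$. The candidate sets examined by these $j$ tests are disjoint and have nonincreasing sizes, so at most $m/j$ candidates remain.

If $P$ is of the second kind, order its components, label each candidate by the first component of which it is an ancestor, and apply Lemma 3.2. For either kind we now have a set $P^*$, connected in $H$, with $r\in An(P^*)$. Order $P^*$ with connected prefixes and apply Lemma 3.2 in the same way. The $m'$ remaining candidates are ancestors of one parent of $x$, so $m'\le m/2$.

This round costs at most $j+5+\log_2(m/m')$ tests, and $m/m'\ge\max\{2,j\}\ge\sqrt{1+j}$. Since $j\le5\delta$ and $u/\log_2(1+u)$ is increasing,
$$j\le\frac{10\,\delta}{\log_2(1+\delta)}\log_2\frac m{m'}.$$
At most $\log_2 n$ rounds halve $Y$, and a final round that finds $r=x$ costs at most $5\delta+1$. The total is at most
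$$6\log_2n+10\,\delta\log_{1+\delta}n+5\delta+1=O(\delta\log_{1+\delta}n),$$
where we used $n\ge1+\delta$.

**Lower bound.** Let $a=\lfloor d/(3b)\rfloor$. If $a\le1$, then $\delta\le6$, and the counting bound $\log_2n$ on a directed path suffices. Otherwise let $h=\lfloor\log_a(n/(3b))\rfloor\ge1$.

Take a complete $a$-ary tree of height $h$, directed toward its root, and give each leaf a new private predecessor. Replace every node by a *bag* of $b$ nodes, and every edge by all edges from the first bag to the second. This uses at most $b(3a^h-1)<n$ nodes. Arrange the remaining nodes in a directed path whose first node is a child of the whole root bag. The resulting DAG has one sink and in-degree at most $ab\le d$. Designate one *candidate* in the bag of each of the $a^h$ original leaves.

We claim that the requisite candidates of a test of order at most $q$ are either none or exactly those of one subtree. Use the notation of Lemma 3.1, and let $\rho$ be a requisite candidate. Let $t$ be the last tree node on the path from its leaf to the root whose bag meets $A$. The requisite set is connected and lies in $A$, so it contains no candidate outside the subtree of $t$.

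Let $\rho'\ne\rho$ be a candidate in that subtree, and let $u$ be the tree node where their paths merge. The bag of $u$ meets $A$, and all bags strictly upstream of $u$ lie in $A$. Since $|S|<b$, we can choose a node outside $S$ in each bag on the two branches from the private predecessors to $u$, excluding $u$. The last chosen nodes of the two branches have a common child in $A$. So the chosen nodes form a path in $\mathcal M(D[A])-S$ from a parent of $\rho$ to a parent of $\rho'$. The set $Fa(\rho)\setminus S$ is a clique meeting $C$, so this path lies in $C$. Hence $\rho'$ is requisite, and the claim follows.

Subtree queries need $(a-1)h$ steps. An adversary keeps a current tree node and its live branches. It answers yes only to subtrees containing the current node. A query inside a live branch kills that branch, and when one branch is left the adversary moves into it. Each level takes $a-1$ queries.

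Finally, $a\le\delta\le3(a+1)\le9(a-1)$. Since $n\ge b^2$, we also have $n/(3b)\ge\max\{2,\sqrt n/3\}\ge n^{1/6}$. Therefore $(a-1)h\ge\frac{\delta}{108}\log_{1+\delta}n$. □

### B.4 PROOFS OF LEMMAS 5.1 AND 5.2

*Proof of Lemma 5.1.* Let $A=An(\{x\}\cup S\cup\partial W)$.

(i) The set $A$ contains the ancestors of $\{x\}\cup S$ in $D[W]$, and its moral graph contains theirs. Also, $\partial W$ is disjoint from $W$. Hence $Req_{D[W]}(x\mid S)\subseteq Req_D(x\mid S\cup\partial W)$.

(ii) Every node of $A$ has a semi-directed path to $W$. Let $y\in A$, and suppose that $Fa(y)$ contains a node $w\in W$.

- If $y\in W$, then $Fa(y)\subseteq W\cup\partial W$, and $Fa(y)\cap W$ is a clique of $M_W$.
- If $y\notin W$, convexity forces the edge between $w$ and $y$ to be undirected in $G$. So $w\in Q_y$, and $y\notin R$ because $W$ is a window. Moreover, $Fa(y)=Q_y\cup Pa_G(w)$.

In both cases, each node of $Fa(y)\setminus\{w\}$ lies in $\partial W$ or is adjacent to $w$ in $M_W$. Thus the component of $x$ in $\mathcal M(D[A])-(S\cup\partial W)$ is contained in its component in $M_W-S$. If the test is positive, the former component meets $Fa(r)$ for some $r\in R\cap A$. The second case above shows that $r\in W$. □

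*Proof of Lemma 5.2.* All graph notions in this proof refer to $G[W]$ and $D[W]$.

Every sink lies in $L$, since its undirected neighbors are its parents within its block.

Every $y\in L$ is simplicial in $M_W$. Indeed, all children of $y$ lie in its block, so its moral neighbors are exactly its directed parents and its undirected neighbors. The directed parents are pairwise adjacent in $M_W$. The undirected neighbors are pairwise adjacent by the definition of $L$. Property (C2) joins the two sets.

(a) There is no directed edge inside $L$, and a connected graph whose nodes are all simplicial is complete. This proves the statements about the $T_j$ and about $U=\emptyset$. Deleting the simplicial nodes $L$ from $M_W$ proves the last statement.

(b) The set $\{x\}\cup(W\setminus C)$ contains all sinks, so its ancestor set is $W$. The component of $x$ is $C$. Both conditions in Lemma 5.1 therefore say that $C$ meets a root family.

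(c) Let $r\in R\cap W$, so that $Fa(r)\subseteq L$. Directed parents lie in $U$, so $r$ has none, and neither does any node of its block. Hence $Fa(r)$ is an undirected clique inside some $T_j$.

Put $S=L\setminus T$. If $T$ meets no root family, all root families lie in $S$, and the test is negative by Lemma 5.1(ii).

Suppose instead that $Fa(r)\subseteq T$, and let $A=An(\{x\}\cup S)$. If a node has a directed parent, then by (C2) so do all its descendants. One of them is a sink, and that sink lies in $S$. Consequently, nodes outside $A$ have no directed parents, and their families are undirected cliques of $G$.

The graph $M_W-S$ is connected. Take a shortest path in it from $x$ to $r$. We claim that this path lies in $A$. If not, let $y$ be its topologically last node outside $A$, and note that $y\ne x$. The children of $y$ are also outside $A$, so every family containing $y$ is a clique of $G$. The neighbors of $y$ on the path are therefore adjacent to it in $D$. By the choice of $y$, they are its parents.

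- If $y$ is an interior node, its two neighbors on the path are adjacent, which contradicts minimality.
- If $y=r$, its neighbor on the path lies in $Fa(r)\subseteq L$. That neighbor is not $x$, so it is a simplicial interior node, which again contradicts minimality.

So the path lies in $A$. Families of nodes outside $A$ contribute only edges already present in $G$, so it is a path of $\mathcal M(D[A])-S$. Hence $r\in Req_{D[W]}(x\mid S)$, and Lemma 5.1(i) applies.

(d) If $U\ne\emptyset$, apply (b) with $C=U$. If that test is negative, apply (c) with $T=\bigcup_jT_j$.

If $U=\emptyset$, pick any $x\in W$. Since $W$ is a clique, a root cause in $W$ is an ancestor or a child of $x$. So one of $\langle x\mid\emptyset\rangle_W$ and $\langle x\mid W\setminus\{x\}\rangle_W$ is positive. If $W$ contains no root cause, both are negative by Lemma 5.1(ii). □

### B.5 PROOF OF THEOREM 5.3

**Correctness.** Components of $G$ are windows, so the initial step is valid. Let $\tau$ be the block of $r$ in $G$. At each entry to step 1, we maintain two properties:

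- $K\subseteq Pa(r)$;
- $W$ is the component of $r$ in $G$ on the first pass, and its component in $G[\tau\setminus K]$ on later passes.

By (C1), a subset of a block is convex. So $W$ is a connected window, and it contains $Q_r\setminus K$. Lemma 5.2 therefore justifies the searches in steps 1 and 2.

The only node of $Fa(r)$ with a positive marginal test is $r$. This justifies the outputs in steps 2 and 4. It also shows that $v\in Pa(r)$ whenever step 3 is reached.

In step 3, Lemma 3.1 shows that $\langle v\mid S\rangle$ is positive exactly when $r\in An(S)$. A directed path from $r$ avoids $K$. If it ends in $W$, it stays in $W$: this is clear on the first pass, and on later passes the path cannot leave $\tau$ by (C1). Thus it is a path in $D[W\setminus\{v\}]$, and it never moves to an earlier block. The $i$th test is therefore positive exactly when $r\in\tau_1\cup\dots\cup\tau_i$. The search is valid, and the two properties are preserved.

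**Number of tests.** The label of $Q\in\mathcal H$ is:

- in step 1, the index of the set $T_j$ containing the nonempty set $Q\setminus K$;
- in step 2, the first node of $U$ in $Q\cup Pa_G(Q)$;
- in step 3, the block containing the nonempty set $Q\setminus K$.

Cliques without a label are discarded before the search. The true clique $Q_r$ always has a label, and this label is the answer sought. Since $\mathcal H$ only shrinks, the logarithmic terms in Lemma 3.2 sum to at most $\log_2(n2^{\omega-1})$.

Apart from these terms, a complete pass through steps 1–3 costs at most six tests. Each complete pass after the first finds a new node of $Q_r\setminus\{r\}$, so there are at most $\omega$ complete passes. The last pass costs at most $3+2\omega$ further tests. The initial step costs at most $2(c-1)$, because the last component need not be tested. The total is at most
$$(\log_2n+\omega-1)+6\omega+(3+2\omega)+2(c-1)=\log_2n+9\omega+2c.$$

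**Running time.** Weighted search needs only the sizes of the label classes. Within a block $\sigma$, a class consists of the cliques $Q$ with $K'\cap\sigma\subseteq Q\subseteq O$, possibly excluding $K'\cap\sigma$ itself. Here $O$ is a known set, and $K'$ is $K$, enlarged in step 2 by the label. Counting them amounts to counting the cliques of an induced chordal graph, which takes polynomial time by Section 2.

**Lower bounds for $n$ and $c$.** By averaging, it suffices to bound the success probability of deterministic algorithms on a random instance.

Fix a compatible DAG and choose $r$ uniformly. There are at most $2^t$ possible outputs, so $p\le2^t/n$.

Next choose $r$ uniformly from $c$ representatives, one in each component. Each requisite set lies in one component. The run with all answers negative therefore examines at most $t$ components and has one output. Hence $p\le(t+1)/c$.

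**Lower bound for $\omega$.** Let $K$ now be an undirected clique of size $\omega$, and let $P_0$ be its set of directed parents. Fix a compatible DAG in which $K$ comes first in its block. Reordering $K$ while keeping all other edges gives another compatible DAG.

Label the nodes of $K$ *early* or *late* by independent fair coins. Choose $r\in K$ uniformly and independently, and erase its label. Let $D$ order $K$ as the early nodes, then $r$, then the late nodes.

We claim that the outcome of $\langle x\mid S\rangle$ is a fixed function of two questions: whether a fixed set is entirely early, and whether $K\setminus S$ is entirely late. Let $D_0$ be $D$ without the edges inside $K$. Put $A_0=An_{D_0}(\{x\}\cup S)$ and $J=A_0\cap K$. None of these depends on the random choices.

The set $A$ of Lemma 3.1 consists of $A_0$ and the nodes of $K$ that precede some node of $J$. If $J$ is entirely early, then $r\notin A$ and the test is negative.

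Otherwise $r\in A$. In this case $\mathcal M(D[A])$ is the union of $\mathcal M(D_0[A_0])$ and the complete graph on $N=P_0\cup(A\cap K)$, and $Fa(r)\subseteq N$. The component $C$ meets $N$ exactly when $x$ reaches $P_0\cup J$ in $\mathcal M(D_0[A_0])-S$. This condition is not random. If it fails, the test is negative. If it holds, then $C\supseteq N\setminus S$, and the test is negative exactly when $Fa(r)\subseteq S$. That happens exactly when $P_0\subseteq S$ and $K\setminus S$ is entirely late. This proves the claim.

Now simulate the algorithm for at most $t$ tests on the coin labels, with no label erased. Answer each of the two questions by inspecting its nodes in a fixed order until a label refutes it or the set is exhausted. Each newly inspected label refutes the question with probability $1/2$. So at most $4t$ distinct nodes are inspected in expectation.

The simulation is independent of $r$, and it coincides with the real run unless $r$ is inspected. Success thus requires that $r$ is inspected or equals the simulated output. Hence $p\le(4t+1)/\omega$. □

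### B.6 PROOF OF THEOREM 5.4

**Convexity is transitive.** Let $W$ be convex in $G$, and let $W'$ be convex in $G[W]$. Take an edge $w\to y$ with $w\in W'$, followed by a semi-directed path from $y$ to $W'$. By (C2), each node on the path is a directed child of the tail of the last directed edge before it, counting $w\to y$. Induction along the path and the convexity of $W$ show that the path lies in $W$. Hence $y\in W'$, and $W'$ is convex in $G$.

**Correctness.** Call a set *whole* if each $Q_r$, $r\in R$, lies inside it or is disjoint from it. A whole convex set is a window. We show that the queued sets are disjoint, connected, convex and whole, and that they contain all root causes not yet output. This is true initially.

The prefixes in step 1 and the block $\tau$ are connected and convex in $G[W]$, and hence convex in $G$. They are whole because they are unions of blocks of $G[W]$. So Lemma 5.2 applies to them. The root families of $\tau$ are the cliques $Q_r$ with $r\in R\cap\tau$, and their union is $B\cap\tau$. This justifies steps 1–3. The set $K$ is whole and contains a root cause.

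In step 4, every test of a root cause $x$ is positive. If $x\notin R$, one of the conditioning sets is $Pa(x)$. Its requisite set is $\{x\}$ by Lemma 4.1(a), so that test is negative. Thus step 4 outputs exactly $R\cap K$.

In step 5, every edge between $W\setminus E$ and $E$ is directed into $E$. So every edge of $G[W]$ with exactly one end in $P$ is directed out of $P$, and $P$ is convex in $G[W]$. By (C1), all directed parents of $\tau$ in $W$ lie outside $E$, and hence in $P$. Therefore no directed edge of $G[W]$ leaves $P'$, and $P'$ is convex in $G[W]$ too. By transitivity, the components of $P$ and $P'$ are convex in $G$. They are whole because $K$ is whole and no undirected edge joins two of them. This proves the invariant.

**Number of queued sets.** Each component of $P$ contains a directed parent of $\tau$, which is a neighbor of $K$ by (C2). The graph $G[W\setminus P]$ is connected, since $E$ is connected and every component of $G[W\setminus E]$ is adjacent to $E$. So each component of $P'$ also contains a neighbor of $K$. Step 5 therefore queues at most $|K|\Delta$ sets.

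The sets $K$ are disjoint subsets of $B$, each contains a root cause, and $|B|\le k\omega$. Hence steps 1–5 run at most $k$ times, and at most $c+k\omega\Delta$ sets are ever queued. The queued sets are also distinct, and any two are nested or disjoint, so there are at most $2n$ of them. Each costs at most two tests when it leaves the queue.

**Cost of the searches.** There are at most $2k$ searches. Each looks for the first item meeting $B$ in a list of disjoint node sets, and at most two tests decide whether a prefix meets $B$.

After each search, mark all nodes in the items preceding the answer. These nodes are outside $B$. In later searches, ignore fully marked items when counting positions, but keep them in the tested prefixes. Test the prefixes ending at positions $1,2,4,\dots$, capped at the end of the list, and then bisect.

If the answer has position $i$, the search costs $O(\log(2i))$ tests and marks at least $i-1$ new nodes. Thus $\sum(i-1)\le n$ over all searches. By concavity, their total cost is $O(k\log(2n/k))$.

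**Remaining tests.** Let $e$ be the sum of the undirected degrees of the nodes of $B$. Then $e\le\min\{k\omega\Delta,2\omega n\}$. Outside the searches, step 2 uses at most $k(\omega+1)$ tests in total, and step 3 uses at most $e$. By the clique count in Section 2, step 4 uses at most $|B|+e2^{\omega-1}$. Summing all contributions proves (a).

**Lower bounds.** There are at least $\max\{(n/k)^k,2^k-1\}$ possible outputs. Counting the leaves of a decision tree gives the bound $\Omega(k\log(2n/k))$.

For the second bound, let
$$\ell=\min\{(k-1)(\Delta-2),\lfloor n/2\rfloor\},\qquad s=\lceil\ell/(\Delta-2)\rceil\le\min\{k-1,\ell\}.$$
Take a directed path on $n-\ell$ nodes, and let $R_0$ be its first $s$ nodes. Attach $\ell$ leaves as children of nodes of $R_0$, at most $\Delta-2$ to each. No node has two parents, so the CPDAG is an undirected tree and $\omega=2$.

For each attached leaf $y$, the run on $R_0$ must include a test that distinguishes $R_0$ from $R_0\cup\{y\}$. The requisite set of that test contains $y$ but not the only neighbor of $y$. It is connected by Lemma 3.1, so it equals $\{y\}$. Different leaves therefore need different tests, and the run uses at least $\ell=\Omega(\min\{n,k\Delta\})$ of them. □
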